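# Work–depth lower bounds for Monge dynamic programs, with applications to economic lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dynamic programs whose arc lengths satisfy the Monge inequality, also known as concave least-weight subsequence problems, are solvable in linear time. We show that no fast parallel algorithm retains this efficiency when the lengths are unrestricted numbers that are accessed by evaluating them. Every algorithm, deterministic or randomized, that uses fewer than $2^h$ rounds needs $n^{1+1/h}/2^{O(h)}$ evaluations, already for integer lengths of $O(2^h\log n)$ bits. Hence polylogarithmic depth requires $n^{1+\Omega(1/\log\log n)}$ work, and near-linear work requires depth $2^{\Omega(\sqrt{\log n})}$. The same bounds hold for lot-sizing with concave production costs that are accessed by evaluation. For set-up and linear costs with polynomially bounded integer data, we show that the forward lot-sizing recursion is equivalent, up to polylogarithmic factors in work and depth, to finding shortest paths in an arbitrary topologically numbered acyclic network.

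**Keywords:** Dynamic programming; Parallel algorithms; Lower bounds; Monge property; Lot-sizing

## 1. Introduction

The fastest algorithms for the economic lot-sizing problem (ELS) of Wagner and Whitin [23] inspect only a small part of the underlying network. They solve a recursion of the form

$$G(0):=0,\qquad G(j):=\min_{0\le i<j}\{G(i)+w(i,j)\},\quad 1\le j\le n, \tag{1}$$

in $O(n\log n)$ or $O(n)$ time; see Aggarwal and Park [2], Federgruen and Tzur [11] and Wagelmans et al. [21]. Van Hoesel, Wagelmans and Moerman [20] distinguish two structures that make this possible. The first is the product form

$$w(i,j)=A_j+B_i+C_jD_i, \tag{2}$$

which they treat by maintaining an envelope of lines. The second is the Monge inequality

$$w(i,j)+w(i',j')\le w(i,j')+w(i',j),\qquad i<i'<j<j', \tag{3}$$

under which Wilber [24] and Klawe [14] solve (1) with $O(n)$ evaluations of an arbitrary real function $w$. The problem (1), (3) is called the concave least-weight subsequence problem. ELS always has the form (2), and it satisfies (3) if there are no speculative motives to hold inventory.

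These methods use the values found so far to decide which arcs to inspect next. Whether this sequential behaviour is necessary has been studied since around 1990; see Galil and Park [12]. The *work* of a parallel algorithm is its total number of operations, and its *depth* is its number of parallel steps. One would like near-linear work, meaning $n(\log n)^{O(1)}$, together with polylogarithmic depth.

This goal has been reached for two closely related problems. Chan and Lam [7] reach it when inequality (3) is reversed. Ding [9] finds the row minima of a given Monge matrix with linear work and logarithmic depth. For (1), (3) itself, depth $O(\log^2n)$ is possible with roughly quadratic work (see the account in [10]), and Larmore and Przytycka [17] obtain depth $O(\sqrt n\log n)$ with work $O(n^{3/2}\log n)$. Ding, Gu and Sun [10] and Ding [9] obtain near-linear and linear work, respectively, but their depth grows with the number of arcs on the shortest paths.

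The closest lower bound that we know is in [9]. It concerns deterministic linear-work algorithms for a generalized recursion, in which each value passes through a black-box function before it is used. We know of no earlier result that excludes near-linear work and polylogarithmic depth for the additive recursion (1), (3).

Our main result, Theorem 5, excludes this combination. An algorithm that evaluates $w$ in fewer than $2^h$ rounds needs at least

$$\frac{n^{1+1/h}}{120\cdot180^h}$$

evaluations, even if it is randomized and all other computation is free. The hard instances have integer lengths of $O(2^h\log n)$ bits. For comparison, $R$ rounds and $O(Rn^{1+1/R})$ evaluations suffice for the row minima of an $n\times n$ Monge matrix, since one can search successively denser samples of rows. To reach a given exponent of work, the recursion therefore needs exponentially more rounds than the matrix search on which its sequential algorithms are based.

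In Section 2 we describe a geometric technique that superimposes many Monge networks on a common set of nodes. In Section 3 we apply it recursively and prove the lower bound. Section 4 deals with lot-sizing. We first transfer the bound to concave production costs. We then show that, for polynomially bounded integer data, ELS with speculative motives and recursion (1), (2) are as hard to parallelize as general acyclic shortest path problems, and no harder. Section 5 contains concluding remarks.

Several ingredients have precedents. Counting rounds of queries goes back to Valiant [19]. Straight lines of different slopes are used by Hesse [13] to obtain networks that are hard to shortcut, and Abboud, Bodwin and Pettie [1] nest constructions of that kind. Information that can only be uncovered in stages underlies the lower bounds for parallel submodular minimization in [4] and [6]. Making a matrix Monge by adding a large quadratic term is folklore.

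## 2. A geometric technique for building Monge networks

For rows $r<r'$ and columns $c<c'$ of a matrix $M$, we call

$$M(r,c)+M(r',c')-M(r,c')-M(r',c)$$

a *defect*. The matrix is *Monge* if no defect is positive. A term that depends only on the row, or only on the column, contributes nothing to a defect. A term $f(r)g(c)$ contributes $(f(r')-f(r))(g(c')-g(c))$.

We first show how unrelated Monge matrices can be made into the blocks of one Monge matrix. Given positive integers $\nu$ and $U$, put

$$H:=8\nu U,\qquad \psi(e,\delta):=He^2+4Ue\delta .$$

For integer $e$ and $|\delta|\le\nu$ we have

$$\psi(0,\delta)=0,\qquad \psi(e,\delta)\ge4\nu U\quad\text{if }e\ne0. \tag{4}$$

**Lemma 1.** *Let the rows and columns of a matrix $P$ be lexicographically ordered pairs of integers $(X,x)$ and $(Y,y)$, with $1\le x,y\le\nu$. Suppose that all entries have absolute value at most $U$, and that each block with fixed $X$ and $Y$ is Monge. Then, for every integer $m$, the matrix*

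$$P((X,x),(Y,y))+\psi(Y-X-m,\;y-x)$$

*is Monge.*

**Proof.** The part of the second term that depends on both row and column is $-2HXY-4U(Xy+xY)$. Take two rows and two columns, and let $\Delta X,\Delta x,\Delta Y,\Delta y$ be the coordinate differences, later minus earlier. If $\Delta X=\Delta Y=0$, the defect is that of a block of $P$. In all other cases it is at most

$$-2H\,\Delta X\,\Delta Y-4U(\Delta X\,\Delta y+\Delta x\,\Delta Y)+4U .$$

If $\Delta X\ge1$ and $\Delta Y=0$, then $\Delta y\ge1$, so this is non-positive. The case $\Delta X=0$, $\Delta Y\ge1$ is symmetric. If $\Delta X,\Delta Y\ge1$, the expression is at most $(-16+8+4)\nu U\,\Delta X\,\Delta Y<0$. □

A *chain* is a network with ordered layers of nodes $V_0,\dots,V_k$, where $V_0$ and $V_k$ are single nodes. *Stage* $i$ consists of all arcs from $V_{i-1}$ to $V_i$, and their lengths form a Monge matrix of integers. The *value* of the chain is the length of a shortest path from $V_0$ to $V_k$. We number the nodes of each layer $1,2,\dots$ in their given order.

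Consider chains with the same layers, at most $\nu$ nodes each, and lengths of absolute value at most $U$. We combine them into a *bundle*.

Choose finite sets of integer *positions* $Z_0,\dots,Z_k$, and a set of *lines*. The line $(X,m)$ has slope $m$ and visits position $X+im\in Z_i$ in layer $i$. Each line carries one chain. Layer $i$ of the bundle is $Z_i\times V_i$, ordered lexicographically. In stage $i$, the arc from $(Y,y)$ to $(Y',y')$ has length

$$\psi(Y'-Y,\;y'-y)+P .$$

If one of the lines visits $Y$ in layer $i-1$ and $Y'$ in layer $i$, then $P$ is the length of arc $(y,y')$ in stage $i$ of the chain on that line. Otherwise $P=0$. This is well defined, because two consecutive positions determine a line. By Lemma 1, every stage of the bundle is Monge.

Lines with different slopes may share nodes, but they never share arcs. The next lemma shows that costs placed at the two ends of a bundle can select one slope, while treating all lines of that slope equally.

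**Lemma 2.** *Consider a path through a bundle, with positions $X_0,\dots,X_k$. Let $m$ be an integer such that $(X_0,m)$ is one of the lines, and add*

$$2HmX_0+Hkm^2-2HmX_k \tag{5}$$

*to the length of the path. If $X_i=X_0+im$ for all $i$, the result is the length of the corresponding path in the chain on line $(X_0,m)$. Otherwise the result is at least $1$.*

**Proof.** Let the nodes of the path be $(X_i,x_i)$, and note that $x_0=x_k=1$. Sum the identity

$$\psi(e,\delta)=\psi(e-m,\delta)+2Hme-Hm^2+4Um\delta$$

over the $k$ stages. The last three terms add up to minus (5). The result in the lemma is therefore

$$\sum_{i=1}^k\psi(X_i-X_{i-1}-m,\;x_i-x_{i-1})$$

plus the sum of the terms $P$. If the path follows the line, the displayed sum is zero. Otherwise (4) shows that the total is at least $4\nu U-kU\ge1$. □

## 3. A lower bound for parallel dynamic programming algorithms

An algorithm *uses $R$ rounds* if it evaluates $w$ in at most $R$ batches. Each batch is chosen on the basis of the answers to earlier batches and, possibly, of random bits. Only evaluations are counted. A parallel algorithm of depth $R$ and work $Q$ uses at most $R$ rounds and $Q$ evaluations.

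The idea of the construction is as follows. A bundle with $O(q)$ positions per layer carries $q$ chains for each of $s$ slopes. Only one slope matters, and solving the chains of all slopes costs $s$ times as much as solving those of the right one. The right slope is encoded in the values of other chains, placed before and after the bundle. An economical algorithm must therefore solve one generation of chains before it can start on the next. Each repetition of the construction doubles the number of rounds.

### 3.1. The networks

Fix an integer $s\ge1$, and put

$$q_j:=3^js,\qquad \ell_j:=q_1q_2\cdots q_j,\qquad \ell_0:=1 .$$

We define chains of level $j=0,1,\dots$, whose lengths depend on an array of bits. A chain of level $j$ has $3^{j+1}-2$ stages.

A chain of level 0 is a single arc, whose length is its bit. For $j\ge1$, write $q=q_j$. Let $k=3^j-2$ and $\nu$ be the numbers of stages and nodes at level $j-1$, and let $U$ bound the absolute lengths at that level for all bit arrays. These numbers determine $H$ and $\psi$. We take $(s+2)q$ chains of level $j-1$, called the *children*, each with its own bits, and arrange them in three bundles.

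- The *left bundle* has positions $0,\dots,q-1$ in every layer, and lines $(X,0)$ for $0\le X<q$. Position $X$ and its child get the *label* $s-1-\lfloor X/3^j\rfloor$.
- The *right bundle* has the same form, but position $X$ and its child get the label $\lfloor X/3^j\rfloor$.
- The *middle bundle* has positions $0,\dots,q-1$ in its first layer and $0,\dots,2q-1$ in its other layers. Its lines are all $(X,m)$ with $0\le X<q$ and $0\le m<s$. They fit because $(s-1)k\le q$.

The chain of level $j$ consists of a new first node, the left, middle and right bundles, and a new last node, in this order. The arcs at the two new nodes have length 0. The arc from an end node of the left bundle with label $m$ to position $X$ at the start of the middle bundle has length

$$2HmX+Hkm^2 .$$

The arc from position $X$ at the end of the middle bundle to a start node of the right bundle with label $m$ has length

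$$-2HmX .$$

These two connecting stages are Monge, since the left labels are non-increasing and the right labels are non-decreasing.

Finally, all lengths inside the left and right bundles are multiplied by an integer $S$. We choose $S$ larger than the absolute length of every path through the middle bundle and the two connecting stages, for all bit arrays. The resulting network is a chain with $3k+4=3^{j+1}-2$ stages.

**Lemma 3.** *Suppose that all children have value $0$ or $1$. Suppose also that the left and right bundles each have exactly one child of value $0$, and that both of these children have label $m$. Then the value of the chain is the least value of a middle child of slope $m$.*

**Proof.** Apply Lemma 2 with slope 0 to the left and right bundles. The part of a path inside either of them has a length that is a non-negative multiple of $S$. This length is zero exactly when that part is a shortest path in the child of value 0. If one of the two parts has positive length, the whole path has length at least 1, by the choice of $S$.

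Otherwise the path uses label $m$ on both sides, and its two connecting arcs contribute (5). By Lemma 2, its length is then either at least 1 or equal to that of a path in a middle child of slope $m$. Every path in such a child occurs in this way. As these children have value at most 1, the lemma follows. □

We record three properties, all of which follow by induction.

1. For every bit array, the network is a chain. Each arc length depends on at most one bit.
2. A chain of level $j$ has at most $2\cdot5^j\ell_j$ nodes, because the construction turns $\nu$ nodes into at most $4q\nu+2\le5q\nu$.
3. If a chain of level $h$ has at most $n$ nodes, its lengths need only $O(2^h\log n)$ bits. Indeed, at each level one can take $S\le n^{O(1)}U$, so that the bound $U$ is replaced by $n^{O(1)}U^2$.

### 3.2. Random instances

For each level $j$ we define a random pair $(\xi,K)$. Here $\xi$ is a bit array, and $K$ is a set of $\ell_j$ of its entries, called *critical*. The pair will satisfy the following condition.

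> (∗) The chain given by $\xi$ has value 1. If any one critical entry is switched, the value becomes 0.

At level 0, the only bit equals 1 and is critical. At level $j\ge1$ we proceed in three steps.

*Step 1.* Draw independent pairs of level $j-1$ for all children. Let $\xi^\circ$ be the combined array.

*Step 2.* Draw $m$ uniformly from $\{0,\dots,s-1\}$, independently of Step 1. Draw $\alpha$ uniformly from the critical entries of the left children with label $m$. Draw $\beta$ in the same way on the right. Obtain $\xi$ from $\xi^\circ$ by switching $\alpha$ and $\beta$.

*Step 3.* Let $K$ consist of the critical entries of the $q_j$ middle children of slope $m$.

Condition (∗) follows by induction from Lemma 3. All labels occur equally often. Hence, given the outcome of Step 1, the entry $\alpha$ is uniform on the $\ell_j$ critical entries of all left children. The same holds for $\beta$ on the right.

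### 3.3. The price of finding critical entries

A *strategy* has a fixed finite number of rounds. In each round it reads a set of entries that is determined by the earlier answers. It is defined on all bit arrays, and it *stops* by reading empty sets from then on. Its number of *hits* is the number of distinct critical entries that it reads.

For the induction we must allow arbitrarily many rounds, but we charge more for reading early. At level $j$, a read has *price* $1/s$ in the last $2^j-1$ rounds, and price 1 in all earlier rounds. The price of a run is the sum over its reads.

**Lemma 4.** *Every strategy, run on the array of a random pair of level $j$, satisfies*

$$\mathbb E[\text{hits}]\le6^j\,\mathbb E[\text{price}] .$$

**Proof.** At level 0 every read has price 1, and the claim is clear. Let $j\ge1$, and put

$$\Gamma:=6^{j-1},\qquad \ell:=\ell_j,\qquad \Theta:=\ell/(2\Gamma).$$

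By adding empty rounds at the start, we may assume that there are at least $2^j-1$ rounds. Divide the last $2^j-1$ rounds into a *first phase* of $2^{j-1}-1$ rounds, one *central round*, and a *second phase* of $2^{j-1}-1$ rounds. Until the last paragraph of the proof, assume that the price is at most $\Theta$ on every array.

We compare the runs on $\xi$ and on $\xi^\circ$. They read the same entries up to and including the first round in which $\alpha$ or $\beta$ is read. Let $E$ be the event that this happens no later than the end of the first phase. Outside $E$, the two runs read the same entries up to and including the central round. Let $\gamma$ and $\gamma^\circ$ be the prices that they incur up to and including the central round.

*The left and right bundles.* Fix a left or right child, and condition on all other children. The run on $\xi^\circ$, ended after the first phase, is then a strategy for the fixed child. Its last $2^{j-1}-1$ rounds form the first phase, so its prices at level $j-1$ agree with the present prices. Apply the induction hypothesis, and sum over all left and right children. The expected number of their critical entries that this run reads by the end of the first phase is at most $\Gamma\,\mathbb E[\gamma^\circ]$. Since $\alpha$ and $\beta$ are uniform given Step 1, we obtain

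$$\ell\Pr[E]\le\Gamma\,\mathbb E[\gamma^\circ]. \tag{6}$$

We have $\gamma^\circ=\gamma$ outside $E$, and $\gamma^\circ\le\Theta$ always. By (6),

$$\mathbb E[\gamma^\circ]\le\mathbb E[\gamma]+\Theta\Pr[E]\le\mathbb E[\gamma]+\tfrac12\mathbb E[\gamma^\circ],$$

and therefore

$$\mathbb E[\gamma^\circ]\le2\,\mathbb E[\gamma]. \tag{7}$$

*The middle bundle.* Consider a modified run on $\xi$. If $E$ occurs, it stops after the first round in which $\alpha$ or $\beta$ is read. Otherwise it is unchanged. Up to and including the central round, each of its reads is also made by the run on $\xi^\circ$.

Let $N$ be the number of these reads that fall in middle children of slope $m$. Up to and including the central round, the run on $\xi^\circ$ makes at most $s\gamma^\circ$ reads, and that run is independent of $m$. Hence

$$\mathbb E[N]\le\mathbb E[\gamma^\circ]. \tag{8}$$

Now condition on $m$, fix a middle child of slope $m$, and condition also on $\alpha$, $\beta$ and all other children. The fixed child still has the distribution of level $j-1$, and the modified run is a strategy for it. At level $j-1$, the reads of this strategy have price $1/s$ in the second phase and price 1 before it. Apply the induction hypothesis, and sum over the middle children of slope $m$. The expected number of hits of the modified run is at most

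$$\Gamma\,(\mathbb E[N]+\mathbb E[\gamma']),$$

where $\gamma'$ is the price of the second phase of the original run on $\xi$.

The original run has the same hits as the modified run outside $E$, and at most $\ell$ hits on $E$. From (6), (7) and (8) we get

$$\mathbb E[\text{hits}]\le2\Gamma\,\mathbb E[\gamma^\circ]+\Gamma\,\mathbb E[\gamma']\le4\Gamma\,\mathbb E[\text{price}]. \tag{9}$$

*Arbitrary strategies.* Given any strategy, stop it just before the first round that would raise its price above $\Theta$. This defines a strategy, because the price of a round is known before its answers are. Inequality (9) applies to the stopped strategy. Stopping loses at most $\ell$ hits, and by Markov's inequality it occurs with probability at most $\mathbb E[\text{price}]/\Theta$. Thus the original strategy satisfies

$$\mathbb E[\text{hits}]\le(4\Gamma+\ell/\Theta)\,\mathbb E[\text{price}]=6\Gamma\,\mathbb E[\text{price}].\qquad\square$$

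### 3.4. The lower bound

**Theorem 5.** *Let $n\ge2$ and $h\ge1$ be integers. Consider a randomized algorithm that uses fewer than $2^h$ rounds. Suppose that, on every instance of (1) satisfying (3), it returns $G(n)$ with probability at least $2/3$ and makes at most $Q$ evaluations in expectation. Then*

$$Q\ge\frac{n^{1+1/h}}{120\cdot180^h}.$$

*This remains true if the instances are restricted to those with integer lengths of $O(2^h\log n)$ bits, with $G(n)\in\{0,1\}$, and with at most $3^{h+1}$ arcs on every shortest path from $0$ to $n$.*

**Proof.** We first turn a chain with at most $n+1$ nodes and value 0 or 1 into an instance of (1). By appending at most two layers, entered by arcs of length 0, we make the number of nodes exactly $n+1$. Write a node as $(X,x)$, where $X$ is its layer, and number the nodes $0,\dots,n$ lexicographically. Let $P$ equal the arc length on the arcs of the chain, and 0 on all other pairs. Take $\nu=n+1$, let $U$ bound the absolute lengths for all bit arrays, and define

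$$w((X,x),(Y,y)):=P((X,x),(Y,y))+\psi(Y-X-1,\;y-x).$$

By Lemma 1, $w$ satisfies (3). The arcs of the chain keep their lengths. By (4), a path that uses any other arc has length at least $4\nu U-nU>1$. Hence $G(n)$ is the value of the chain, and all shortest paths to $n$ are paths of the chain.

Let $s$ be the largest positive integer for which

$$2\cdot5^h\ell_h=2\cdot5^h\,s^h\,3^{h(h+1)/2}\le n, \tag{10}$$

assuming for the moment that one exists. Apply the above transformation to chains of level $h$. For the arrays used below, the instances obey the restrictions in the theorem. Each evaluation of $w$ can be answered by reading at most one bit.

Draw a pair $(\xi,K)$ of level $h$, and draw $\kappa$ uniformly from $K$. Run the algorithm, with the same random bits, on $\xi$ and on $\xi$ with $\kappa$ switched. By (∗), the correct answers differ, so the outputs differ with probability at least $1/3$. They can differ only if the run on $\xi$ reads $\kappa$.

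There are at most $2^h-1$ rounds, so every read has price $1/s$. Applying Lemma 4 for each choice of the random bits, we find

$$\frac13\le\frac{\mathbb E[\text{hits}]}{\ell_h}\le\frac{6^hQ}{s\,\ell_h}. \tag{11}$$

Inequality (10) fails when $s$ is replaced by $2s$. This gives

$$\ell_h>\frac{n}{2\cdot10^h},\qquad s>\frac{n^{1/h}}{20\cdot3^h}.$$

Substitution in (11) proves the bound.

If (10) fails for $s=1$, then $n^{1/h}<10\cdot3^h$, and the claimed bound is less than $n/6$. In that case take a chain with two stages and $n-1$ middle nodes. The lengths in its first stage are bits, and those in its second stage are 0. Compare the array of ones with the array in which one random entry is switched. The argument used for (11) gives $Q\ge(n-1)/3\ge n/6$. □

In the following corollary, logarithms have base 2 and $L:=\sqrt{\log n}$.

**Corollary 6.** *Consider parallel algorithms for (1), (3) that access $w$ by evaluation and are correct with probability at least $2/3$.*

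*(a) Depth $(\log n)^{O(1)}$ requires work $n^{1+\Omega(1/\log\log n)}$.*

*(b) For large $n$, work at most $n2^L$ requires depth greater than $2^{L/4}$.*

*(c) For integer lengths of $b$ bits, work at most $n2^L$ requires depth $\Omega(\min\{b/\log n,\;2^{L/4}\})$.*

*(d) If the shortest paths from $0$ to $n$ have at most $k$ arcs, work at most $n2^L$ requires depth $\Omega(\min\{k^{\log_32},\;2^{L/4}\})$.*

**Proof.** For depth $R$, take $h=\lceil\log(R+1)\rceil\le\log R+1$. In (a) we have $h=O(\log\log n)$, so $180^h$ is polylogarithmic.

If $R\le2^{L/4}$, Theorem 5 gives

$$\log(Q/n)\ge\frac{L^2}{L/4+1}-8(L/4+1)-7=2L-O(1).$$

This proves (b). The instances used for depth $R$ have lengths of $O(R\log n)$ bits and shortest paths of $O(R^{\log_23})$ arcs, which proves (c) and (d). □

The number of arcs on a shortest path is known in advance in our instances. Theorem 5 therefore also holds for shortest paths with a prescribed number of arcs, a problem that Chi and Lian [8] solve sequentially in $O(n\log n)$ time.

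## 4. Applications to ELS and extensions

We denote the length of the planning horizon by $T$, and the optimal cost for periods $1,\dots,t$ by $F(t)$. With concave costs, some optimal plan produces only when the inventory is zero (Wagner [22]). Hence $F$ satisfies (1), where $w(i,j)$ is the cost of one lot that covers periods $i+1,\dots,j$.

### 4.1. ELS with concave production costs

Let all demands be 1 and all holding costs 0. Producing $x$ units in period $t$ costs $c_t(x)$, where $c_t$ is increasing and concave and $c_t(0)=0$. The functions $c_t$ are accessed by evaluation at integers. Let

$$\mu_t(\tau):=c_t(\tau-t+1)-c_t(\tau-t)$$

be the cost of adding period $\tau$ to a lot that is produced in period $t$. Suppose that a later lot is never more expensive to extend than an earlier one:

$$\mu_{t'}(\tau)\le\mu_t(\tau),\qquad t<t'<\tau. \tag{12}$$

This is equivalent to (3) for the lot costs, so the problem is solvable sequentially in $O(T)$ time.

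**Theorem 7.** *Let $T\ge2$. An algorithm that computes $F(T)$ for this model under condition (12), with probability at least $2/3$ and in fewer than $2^h$ rounds, makes at least $T^{1+1/h}/(120\cdot180^h)$ cost evaluations in expectation on some instance.*

**Proof.** Take the instances of Theorem 5 with $n=T$, and let $W$ be a common bound on their absolute lengths. Put $\varphi(j):=4W\sum_{\tau=1}^j(T+1-\tau)$, and define

$$c_{i+1}(j-i):=w(i,j)+\varphi(j)-\varphi(i),\qquad 0\le i<j\le T .$$

For $\tau\ge t$, the marginal cost $\mu_t(\tau)$ differs from $4W(T+1-\tau)$ by at most $2W$. It is therefore positive and non-increasing in $\tau$, so $c_t$ is increasing and concave. The terms $\varphi$ do not affect (3), so (12) holds. They telescope along every path, which gives $F(T)=G(T)+\varphi(T)$. Finally, a cost evaluation requires at most one evaluation of $w$. □

### 4.2. ELS with speculative motives

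We now turn to the usual model, with set-up costs $f_t$ and linear costs. As in [20], the holding costs can be absorbed into unit production costs $r_t$. An instance consists of $O(T)$ numbers, which can be read in one round, so the argument of Section 3 does not apply. We compare ELS with the following problem instead.

*Problem SP.* Given are an acyclic network with $O(m)$ topologically numbered nodes and a list of its $m$ arcs. The arc lengths are non-negative integers bounded by a polynomial in $m$. Find all distances from the first node.

**Theorem 8.** *With near-linear work and polylogarithmic depth, SP can be reduced to computing $F(1),\dots,F(T)$ for an instance of ELS with $T=O(m)$. The instance has unit demands, no holding costs and polynomially bounded non-negative integer costs.*

**Proof.** We first put the network in a standard form. Join each node to the next one by an arc that is longer than all original arcs together. All nodes are now reachable, and those that were unreachable can be recognized by their distances.

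Replace each node of out-degree $g\ge1$ by a path of $g$ copies, joined by arcs of length 0. Incoming arcs enter the first copy, each copy receives one outgoing arc, and the arc of the last copy is duplicated. Add a new first node with two arcs of length 0 to the old one. These operations need only sorting and prefix sums.

We now have nodes $1,\dots,N$, and every node $u<N$ has two outgoing arcs, which we number $2u-1$ and $2u$. Let arc $t$ have head $v_t$ and length $a_t$, and let $M:=1+\sum_ta_t$. Take $T:=2N-2$ and $z_t:=4v_t-1$, and define

$$r_t:=4M(4N-z_t),\qquad f_t:=a_t+M\big((z_t-2t)^2-1\big).$$

These costs are non-negative, since $z_t<4N$ and $z_t$ is odd. With $\varphi(t):=M(4N-2t)^2$, expanding the squares gives

$$f_t+r_t(\tau-t)=a_t+M\big((2\tau-z_t)^2-1\big)+\varphi(t)-\varphi(\tau).$$

The left-hand side is the cost of a lot that covers periods $t,\dots,\tau-1$. The second term on the right is zero if $\tau\in\{2v_t-1,2v_t\}$, and at least $8M$ otherwise.

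Consider a plan for periods $1,\dots,2v-2$, where $v\ge2$. This second term vanishes for all its lots exactly when its production periods, read as arcs, form a path from node 1 to node $v$. Such a plan must begin with arc 1, which is no restriction because arcs 1 and 2 are identical. The terms $\varphi$ telescope, and every path is shorter than $M$. Hence the distance of $v$ equals $F(2v-2)-\varphi(1)+\varphi(2v-1)$. □

The converse holds for the whole class (2), without monotonicity assumptions. We use scaling with potentials, as in Klein and Subramanian [16]. The replacement of dense blocks by sparse networks is in the spirit of their algorithm for planar graphs [15].

**Theorem 9.** *Let the coefficients in (2) be integers of absolute value at most $U$. Then (1) can be solved by $O(\log(nU))$ successive calls of SP, each on a network with $O(n\log^3n)$ arcs. Each call needs near-linear additional work and polylogarithmic additional depth, if arithmetic on $O(\log(nU))$-bit integers has unit cost.*

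**Proof.** Halve the set $\{0,\dots,n\}$ recursively. The arcs from the first half of an interval to its second half form a *block*. The blocks partition the arcs, and have $O(n\log n)$ rows and columns in total. Each block is Monge if its rows are ordered by non-increasing $D_i$ and its columns by non-decreasing $C_j$.

We maintain integer potentials $\pi$, with $\pi(0)=0$, and an integer $\Delta$ such that

$$w'(i,j):=w(i,j)+\pi(i)-\pi(j)\ge0,\qquad \delta(j):=G(j)-\pi(j)\le\Delta .$$

Note that $\delta(j)\ge0$ is the distance of $j$ under the lengths $w'$. With $W:=U^2+2U$, we can start from $\pi(j)=-jW$ and $\Delta=(n+1)W$. It suffices to show that one call of SP replaces a positive $\Delta$ by $\lfloor3\Delta/4\rfloor$.

*Step 1: normalization.* In each block of $w'$, subtract the column minima $\sigma_j$, and then the row minima $\rho_i$ of the result. This gives

$$w'(i,j)=\rho_i+w_0(i,j)+\sigma_j$$

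with non-negative terms. The matrix $w_0$ is Monge and has a zero in every row and column.

In each column $j$ of $w_0$, the rows whose entries lie below a given bound form an interval. To see this, let $i,i',i''$ be rows in the order of the block, and let row $i'$ have a zero in column $j'$. If $j'$ does not come after $j$, the Monge inequality gives $w_0(i',j)\le w_0(i,j)$. Otherwise it gives $w_0(i',j)\le w_0(i'',j)$.

*Step 2: rounding.* Let $\theta:=\lceil\Delta/(12n)\rceil$ and $J:=\lceil\log_2(12n)\rceil$. Call $0,\theta,2\theta,4\theta,\dots,2^J\theta$ the *thresholds*. For an integer $g\ge0$, let $[g]$ be the largest threshold that is at most $g$. Then $[g]\ge\frac12\min\{g,\Delta\}-(\theta-1)$. The lengths $\hat w(i,j):=[\rho_i]+[w_0(i,j)]+[\sigma_j]$ therefore satisfy

$$w'\ge\hat w\ge\tfrac12\min\{w',\Delta\}-3(\theta-1).$$

A path has at most $n$ arcs, so the distances $\hat\delta$ under $\hat w$ satisfy $\hat\delta\ge\delta/2-\Delta/4$. Also $\hat\delta(j)\le\hat\delta(i)+w'(i,j)$. Thus the potentials $\pi+\hat\delta$ keep the reduced lengths non-negative, and they leave distances $\delta-\hat\delta\le3\Delta/4$.

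*Step 3: the sparse network.* It remains to compute $\hat\delta$. For each block, build a balanced binary tree on its rows, with arcs of length 0 directed towards the root. Join node $i$ to its leaf by an arc of length $[\rho_i]$.

For each column $j$ and threshold $\lambda$, the rows with $[w_0(i,j)]\le\lambda$ form an interval, which is the set of leaves of $O(\log n)$ subtrees. Join the roots of these subtrees to $j$ by arcs of length $\lambda+[\sigma_j]$. The shortest route from $i$ to $j$ through the tree then has length $\hat w(i,j)$.

The network has $O(n\log^3n)$ arcs, and after division by $\theta$ their lengths are integers of size $O(n)$. A topological numbering is obtained by placing each tree, children before parents, between the two halves that define its block. The minima in Step 1 are found by the usual divide-and-conquer search of a Monge matrix. The intervals are found by binary search on both sides of a zero of the column. All of this takes near-linear work and polylogarithmic depth. □

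Cao and Fineman [5] and Rozhoň et al. [18] solve SP with high probability, using work $m^{1+o(1)}$ and depth $m^{1/2+o(1)}$. Smaller depth is known for denser networks [3]. Together with Theorems 8 and 9, this gives the following result.

**Corollary 10.** *For polynomially bounded integer data, SP, the forward recursion for ELS, and recursion (1), (2) reduce to each other with polylogarithmic overhead in size, work and depth. In particular, all values of (1), (2) can be found with high probability in work $n^{1+o(1)}$ and depth $n^{1/2+o(1)}$.*

## 5. Summary and concluding remarks

We have shown that the Monge inequality, which suffices for a linear time algorithm, does not suffice for an algorithm with near-linear work and polylogarithmic depth. The bound is unconditional in the model of the sequential algorithms, where the arc lengths are unrestricted and are accessed by evaluation. For the product form, with polynomially bounded integer data, the obstacle is of a different kind: speculative motives allow ELS to express every acyclic shortest path problem.

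The lower bound has two limitations. First, its instances use numbers whose length grows with the number of rounds. Corollary 6(c) shows that the depth of a near-linear work algorithm must depend on this length, but it does not exclude polylogarithmic depth for polynomially bounded integers. Second, the bound does not apply to lengths that satisfy both (2) and (3), such as those of ELS without speculative motives.

We have not proved a matching upper bound. It remains open whether (1), (3) can be solved for arbitrary real lengths with work $n^{1+o(1)}$ and depth $n^{o(1)}$.
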